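# Learning to play Nash without detours: length, direction and rate of the alternating proximal algorithm for subanalytic problems on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the alternating proximal algorithm of da Cruz Neto, Oliveira, Soares and Soubeyran, two players minimize $H(x,y)=f(x)+g(y)+\Psi(x,y)$ in turn and pay a squared quasi distance for each change. Their main theorem bounds the length of the path. We prove that the remaining length of a bounded path is asymptotically equal to the distance to its limit, which is the least possible value. We assume that $f,g$ are lower semicontinuous and subanalytic, that $\Psi$ is $C^2$ and subanalytic, that the proximal parameters are constant, and that the quasi distances are of Finsler type with subanalytic tangent norms. No condition of curvature, convexity or nondegeneracy is needed. Unless the path stops or converges superlinearly, its secants also have finite length, as in Thom's gradient conjecture, and its rate is geometric or an exact power. Examples show that these conclusions fail for three players, and fail if subanalyticity, the $C^2$ regularity, the constancy of the parameters or the Finsler condition is dropped.

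**Key words:** Nash equilibrium; alternation; proximal algorithm; quasi distance; Riemannian manifold; subanalytic function; gradient conjecture.

**MSC:** Primary: 65K10, 49J52, 90C26, 91A26; Secondary: 32B20, 53B40.

## 1 Introduction.

**The path to an equilibrium: three questions.** Suppose that two players revise their actions in turn, that changing is costly, and that play converges. Three questions remain. i) How much do the players pay along the way, compared with a direct move to the equilibrium? ii) Do they approach it from a definite direction? iii) What is the actual speed of convergence, as opposed to an upper bound?

**An alternating proximal algorithm.** We study these questions for the process introduced by da Cruz Neto, Oliveira, Soares and Soubeyran [10]:

$$
\begin{cases}
x_{k+1}\in\arg\min\{H(x,y_k)+\frac1{2\lambda}C_M^2(x_k,x):x\in M\},\\[2pt]
y_{k+1}\in\arg\min\{H(x_{k+1},y)+\frac1{2\mu}C_N^2(y_k,y):y\in N\}.
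\end{cases}\tag{1.1}
$$

Here $M,N$ are Riemannian manifolds and $C_M,C_N$ are quasi distances. For Hadamard manifolds and Kurdyka-Łojasiewicz (KL) functions, [10, Theorem 4.1] states that $z_k=(x_k,y_k)$ converges to a critical point $z^*$. It also bounds the remaining length by means of the desingularizing function. Our Theorem 4.1 replaces that bound by the asymptotic equality

$$
\sum_{i\ge k}d(z_i,z_{i+1})=(1+o(1))\,d(z_k,z^*).\tag{1.2}
$$

It further shows that a path which does not stop either converges superlinearly, or has a limiting direction and an exact rate.

The manifolds may have any curvature, both $f$ and $g$ may be nonsmooth and nonconvex, and the costs may be asymmetric. On the other hand, we ask more than [10] in four respects: subanalytic data, a $C^2$ coupling, constant $\lambda,\mu$, and costs of Finsler type. Section 6 shows that (1.2) is false if any one of the four is omitted.

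**Literature on alternating proximal algorithms.** The Euclidean theory is due to Attouch et al. [1], and was extended to any number of blocks in [2]. Bento et al. [6] removed curvature restrictions for the proximal point method with quasi distances. Recently Bento et al. [7] obtained superlinear convergence of the Euclidean alternating algorithm for KL exponents below $1/2$. These works give upper bounds, derived from a sufficient decrease inequality and a subgradient estimate. Both ingredients are available for three players, for whom (1.2) fails, so they cannot suffice here.

**Literature on the gradient conjecture.** Kurdyka, Mostowski and Parusiński [13] proved that the secants of a convergent analytic gradient trajectory have finite length. Choi and Hung [9] obtained exact rates and treated evolution equations. The preprints [16, 17] present proofs of non-oscillation for gradient trajectories. In discrete time, Bégout et al. [5] prove directional alignment for generic gradient descent, and Bauschke et al. [4] compute exact rates in low-dimensional cases. We know of no such theorem for (1.1), even in Euclidean spaces with symmetric costs.

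From [13] we borrow the plan of the proof. One finds an exponent $l$, shows that a quotient of the form value$/$radius$^l$ is almost monotone, and applies a Łojasiewicz inequality to it. The difficulty is that an alternating step is not a small perturbation of a subgradient step, since the coupling adds a nonsymmetric term of the same order. The new ingredients are a radius adapted to alternation and to asymmetric costs, and the inequality of Proposition 4.3. A linear antecedent of the special role of two blocks is Young's theory of two-cyclic matrices [15].

Section 2 describes the model and Section 3 collects the geometric tools. Section 4 proves the main theorem and Section 5 applies it to the cost of learning. Section 6 gives the examples and Section 7 concludes.

## 2 Playing in alternation with costs to change: the model.

We follow [10]. The players choose $x\in M$ and $y\in N$, and their losses are $f(x)+\Psi(x,y)$ and $g(y)+\Psi(x,y)$. Thus $H=f+g+\Psi$ is a potential for the game. We write $d_M,d_N$ for the Riemannian distances and $d=(d_M^2+d_N^2)^{1/2}$ for the distance of $M\times N$.

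**Costs to change.** Moving from $x$ to $p$ costs the first player $C_M(x,p)$. This is a quasi distance: it obeys the triangle inequality but need not be symmetric. We always suppose that

$$
\alpha d_M\le C_M\le\beta d_M,\qquad \alpha d_N\le C_N\le\beta d_N\tag{2.1}
$$

for some $0<\alpha\le\beta$. In particular the costs are continuous.

**Equilibria.** A point $z^*=(x^*,y^*)$ with $H(z^*)<\infty$ is an *inertial Nash equilibrium* if, for all $x$ and $y$,

$$
H(z^*)\le H(x,y^*)+\tfrac1{2\lambda}C_M^2(x^*,x),\qquad H(z^*)\le H(x^*,y)+\tfrac1{2\mu}C_N^2(y^*,y).\tag{2.2}
$$

## 3 Action spaces and payoffs: elements of subanalytic geometry.

The letter $K$ denotes positive constants which may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

### 3.1 Quasi distances of Finsler type.

**Definition 3.1.** A quasi distance $C_M$ satisfying (2.1) is *of Finsler type* if each point of $M$ is the centre of an analytic chart with the following property. There are $\delta>0$ and a subanalytic, strongly convex, positively 2-homogeneous function $c_M$ with Lipschitz gradient such that, for $x,p$ near $0$, the function $C_M^2(x,\cdot)$ is differentiable and

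$$
|\nabla_pC_M^2(x,p)-\nabla c_M(p-x)|\lesssim(|x|+|p|)^\delta|p-x|.\tag{3.1}
$$

We impose smoothness on the square because (2.1) prevents $C_M$ from being differentiable on the diagonal. By the mean value theorem,

$$
C_M^2(x,p)=c_M(p-x)+O\big((|x|+|p|)^\delta|p-x|^2\big).\tag{3.2}
$$

**Remark 3.1.** Condition (3.1) holds with $\delta=1$ for the distance of any smooth Finsler metric $\mathcal F$ whose norms are subanalytic. This includes all Riemannian metrics and the asymmetric Randers metrics. Indeed, for nearby $x\neq p$ the first variation formula gives $\nabla_pC_M^2(x,p)=\nabla_v\mathcal F^2(p,v)$, where $v$ is the final velocity of the minimizing geodesic parametrized on $[0,1]$; see [3]. The geodesic equation gives $v=p-x+O(|p-x|^2)$, so one can take $c_M=\mathcal F^2(0,\cdot)$.

The next lemma is a quantitative triangle inequality.

**Lemma 3.1.** *If $c$ is strongly convex and positively 2-homogeneous, there is $\kappa>0$ such that, for all $w,w'$ and $s\in[0,1]$,*

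$$
(1-s)c(w-w')+s\,c(-w)-s(1-s)c(-w')\ge\kappa|w-(1-s)w'|^2 .
$$

*Proof.* By continuity we may take $0<s<1$. Then $-w'=sa+(1-s)b$, with $a=(w-w')/s$ and $b=-w/(1-s)$. Strong convexity gives $sc(a)+(1-s)c(b)-c(-w')\ge\kappa s(1-s)|a-b|^2$. Multiply by $s(1-s)$. ∎

### 3.2 Definable sets and subgradients.

*Definable* means globally subanalytic; bounded subanalytic subsets of $\mathbb R^n$ are definable. We use the following standard facts [14].

- Definable sets are stable under first-order definitions.
- They admit definable choice, finite $C^1$ cell decompositions and finite Whitney stratifications.
- A definable function $\psi$ on $(0,\eta)$ has a convergent Puiseux expansion at $0$. Hence either $\psi$ vanishes near $0$, or $\psi(\tau)\sim a\tau^l$ with $a\ne0$, $l\in\mathbb Q$ and $\tau\psi'/\psi\to l$. If $\psi$ is bounded, then $\tau\psi'(\tau)\to0$.

We write $\hat\partial$ for the Fréchet subdifferential. Thus $p\in\hat\partial\phi(w)$ means that $\phi(w')\ge\phi(w)+\langle p,w'-w\rangle+o(|w'-w|)$.

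**Definition 3.2.** A definable set $J\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$ is *isotropic* if every definable curve $(u,v,t)$ in $J$ satisfies $t'=\langle v,u'\rangle$, except at finitely many parameters.

Let $\phi$ be lower semicontinuous, with $\phi(0)=0$ and with a graph that is subanalytic near the origin. For small $\eta>0$ the set

$$
J(\phi)=\{(w,p,\phi(w)):\ |w|<\eta,\ |\phi(w)|<\eta,\ p\in\hat\partial\phi(w)\}
$$

is isotropic. In fact $t'=\langle p,w'\rangle$ along every $C^1$ curve $(w,p,t)$ in it, as one sees by applying the subgradient inequality on both sides of a given parameter.

More generally, compose finitely many such functions with a definable $C^1$ function, and use their subgradients in place of gradients in the chain rule. The resulting triples form an isotropic set, because its curves can be lifted by definable choice.

### 3.3 Łojasiewicz inequalities.

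Part (i) below is the nonsmooth Łojasiewicz inequality [8]. The other parts and Lemma 3.3 adapt [13, Propositions 5.3 and 4.2] to subgradients.

**Lemma 3.2.** *Let $J$ be isotropic, with $u$ and $t$ bounded on $J$, and let $t_*\in\mathbb R$. There are $\delta>0$ and $\theta\in[1/2,1)$ such that, for $(u,v,t)\in J$:*

*(i) $|t-t_*|^\theta\lesssim|v|$ if $t$ is near $t_*$;*

*(ii) $|\langle v,u\rangle|\lesssim|u|^\delta(1+|u||v|)$;*

*(iii) $|t-t_*|^\theta\lesssim|u||v|+|u|^{\delta/2}$ if $t$ is near $t_*$ and $u\ne0$.*

*Proof.* Write $u=\rho\omega$ with $|\omega|=1$.

(ii) Let $m(\rho)\in[0,1]$ be the supremum of $|\langle v,u\rangle|/(1+|u||v|)$ over the triples with $|u|=\rho$. Along a definable curve in $J$ parametrized by $\rho$ we have

$$
|\langle v,u\rangle|\le|\rho t'|+|u||v|\,|\rho\omega'|=o(1+|u||v|).
$$

By definable choice $m(\rho)\to0$, and so $m(\rho)\lesssim\rho^\delta$ for some $\delta>0$.

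(iii) Let $m(\tau)$ be the infimum of the right-hand side over the triples with $u\neq0$ and $|t-t_*|=\tau$. If no $\theta<1$ works, then $m(\tau)=O(\tau)$. So there is a definable curve on which $|t-t_*|=\tau$ and $|u||v|+|u|^{\delta/2}=O(\tau)$. On this curve (ii) gives $\langle v,u\rangle=O(\tau^2)$. Therefore

$$
1=|\langle v,u'\rangle|\le|\langle v,u\rangle|\frac{|\rho'|}{\rho}+|u||v||\omega'|=O(\tau^2)O(1/\tau)+O(\tau)o(1/\tau),
$$

which is impossible.

(i) Argue as in (iii), using $1\le|v||u'|=O(\tau)o(1/\tau)$. ∎

**Lemma 3.3.** *Let $J$ be isotropic and $\Lambda>0$. There is a finite set of rationals such that every $(u,v,t)\in J$ with $u\neq 0$ small, $t>0$ and $|u||v|\le\Lambda t$ satisfies $t\asymp|u|^l$ for some $l$ in this set.*

*Proof.* Let $T_\rho$ be the set of values $t$ of such triples with $|u|=\rho$. Choose $(u,v)$ definably as a function of $(\rho,t)$. By cell decomposition, for small $\rho$ the set $T_\rho$ is a finite union of points and intervals with definable endpoints $a_i(\rho)\le b_i(\rho)$. We may assume that on each interval $t\mapsto u(\rho,t)$ is $C^1$ with monotone coordinates, so that its length is at most $2n\rho$.

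On such an interval, $1=\langle v,\partial_tu\rangle\le\Lambda t|\partial_tu|/\rho$. Integration gives $\log(b_i/a_i)\le2n\Lambda$. Hence $b_i\asymp a_i\asymp\rho^{l_i}$ with $l_i\in\mathbb Q$. ∎

### 3.4 A second-order expansion along approximate rays.

The next lemma is a sweeping argument, in the spirit of Daniilidis and Drusvyatskiy [11].

**Lemma 3.4.** *Let $\Gamma\subset\mathbb R^n$ be closed and definable. There is $\delta>0$ such that each $U\in\Gamma$ near $0$ is joined to $0$ by a Lipschitz curve $U(\cdot):[0,1]\to\Gamma$ with $U(0)=0$, $U(1)=U$ and $|U'(\sigma)-U|\lesssim|U|^{1+\delta}$ almost everywhere.*

*Proof.* We may assume that the compact sets $\Gamma_\rho=\{\omega:|\omega|=1,\ \rho\omega\in\Gamma\}$ are nonempty for small $\rho>0$. For $|a|<2$ put $\Delta(\rho,a)=\operatorname{dist}(a,\Gamma_\rho)$. This function is bounded, definable and 1-Lipschitz in $a$. It is $C^1$ on a dense open definable set $O$.

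Along a definable curve $(\rho,a(\rho))$ in $O$,

$$
\rho|\partial_\rho\Delta|\le\rho\Big|\frac{d}{d\rho}\Delta(\rho,a(\rho))\Big|+\rho|a'(\rho)|\to0 .
$$

As in Lemma 3.2(ii), it follows that $|\partial_\rho\Delta|\lesssim\rho^{\delta-1}$ on $O$ for small $\rho$.

For every small $\rho$, the slice of $O$ is dense in the ball. So $\Delta(\cdot,a)$ is continuous at $\rho$ for a dense set of $a$, and by the Lipschitz property for every $a$. Also, for a dense set of $a$ we have $(\rho,a)\in O$ for all but finitely many $\rho$. Integrating in $\rho$ and using density, we find that the Hausdorff distance between $\Gamma_\rho$ and $\Gamma_{\rho'}$ is at most $K|\rho^\delta-\rho'^\delta|$.

For $U\ne0$, start from $U/|U|$ and project successively onto the sets $\Gamma_\rho$, along finer and finer partitions of $(0,|U|]$. The Arzelà-Ascoli theorem gives a selection $\omega(\rho)\in\Gamma_\rho$ with $\omega(|U|)=U/|U|$ and $|\omega(\rho)-\omega(\rho')|\le K|\rho^\delta-\rho'^\delta|$. The curve $U(\sigma)=\sigma|U|\,\omega(\sigma|U|)$ has the required properties. ∎

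**Proposition 3.1.** *Let $\phi$ be as in Section 3.2. There is $\delta>0$ with the following property. Let $(w,p,\phi(w))\in J(\phi)$ be near $0$, and put $\rho=|w|+|p|$. Then*

$$
\phi(w)=\tfrac12\langle p,w\rangle+O(\rho^{2+\delta}),\tag{3.3}
$$

*and for each $s\in[0,1]$ there is $u=-sw+O(s\rho^{1+\delta})$ such that*

$$
\phi(w+u)\le\phi(w)+\langle p,u\rangle+\tfrac{s^2}2\langle p,w\rangle+Ks^2\rho^{2+\delta}.\tag{3.4}
$$

*Proof.* Let $\Gamma$ be the closure of $J(\phi)$. By lower semicontinuity, $\phi(w)\le t$ for $(w,p,t)\in\Gamma$.

Take a Whitney stratification of $\Gamma$ compatible with $J(\phi)$. The form $dt-\langle p,dw\rangle$ vanishes on the strata contained in $J(\phi)$. Their union is dense in $\Gamma$, so by Whitney's condition (a) the form vanishes on every stratum. A Lipschitz curve in $\Gamma$ is almost everywhere tangent to the stratum in which it lies, because the preimage of a stratum has only countably many isolated points. Hence $t'=\langle p,w'\rangle$ almost everywhere along such a curve.

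Apply Lemma 3.4 to $U=(w,p,\phi(w))$. The resulting curve satisfies

$$
w'(\sigma)=w+O(|U|^{1+\delta}),\qquad p-p(\sigma)=(1-\sigma)\big(p+O(|U|^{1+\delta})\big).
$$

With $u=w(1-s)-w$ we obtain

$$
t(1-s)-\phi(w)-\langle p,u\rangle=\int_{1-s}^1\langle p-p(\sigma),w'(\sigma)\rangle\,d\sigma=\tfrac{s^2}2\langle p,w\rangle+O(s^2|U|^{2+\delta}).
$$

For $s=1$ this is (3.3) with $|U|$ in place of $\rho$. In particular $|\phi(w)|\lesssim|U|^2$, so $|U|\asymp\rho$. Finally $\phi(w+u)\le t(1-s)$ gives (3.4). ∎

## 4 Alternating proximal algorithms.

Throughout this section we assume the following.

$$
(\mathcal A):\ \begin{cases}
M,N\text{ are connected finite-dimensional analytic manifolds with complete smooth metrics;}\\
f,g\text{ are proper and lower semicontinuous, with subanalytic graphs;}\\
\Psi\text{ is }C^2\text{ and subanalytic, }\ \inf H>-\infty\ \text{ and }\ H(z_0)<\infty;\\
C_M,C_N\text{ are of Finsler type, and }\lambda,\mu>0\text{ are constant.}
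\end{cases}
$$

### 4.1 Convergence.

This subsection is the usual KL argument [1, 10], carried out in a chart.

**Lemma 4.1.** *The sequence (1.1) is well defined and $d(z_k,z_{k+1})\to0$. Each cluster point $z^*$ satisfies (2.2), and $H(z_k)\downarrow H(z^*)$.*

*Proof.* The subproblems are lower semicontinuous and coercive, so they have solutions. Comparison with the previous action gives $d^2(z_k,z_{k+1})\lesssim H(z_k)-H(z_{k+1})$.

If $z_{k+1}\to z^*$ along a subsequence, then so does $z_k$. Along this subsequence, (1.1) gives for every $x$

$$
\limsup f(x_{k+1})+\Psi(z^*)\le f(x)+\Psi(x,y^*)+\tfrac1{2\lambda}C_M^2(x^*,x).
$$

Lower semicontinuity now gives the first half of (2.2), and the choice $x=x^*$ gives $f(x_{k+1})\to f(x^*)$. The same argument applies to $g$. ∎

**Local notation.** From now on $(z_k)$ is bounded. Fix a cluster point $z^*$ and use the charts of Definition 3.1, so that $z^*=0$. Subtract $H(z^*)$ from $H$, and move $\Psi(x,0)$ and $\Psi(0,y)$ into $f$ and $g$. We can then assume that

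$$
f(0)=g(0)=0,\qquad\Psi(x,0)=\Psi(0,y)=0 .
$$

Regard the two coordinate spaces as orthogonal factors of their product. The symmetric matrix $S=\nabla^2\Psi(0)$ maps each factor into the other. Since $\nabla^2\Psi$ is continuous and definable near $0$, we have $\nabla^2\Psi(z)=S+O(|z|^\delta)$. The exponent $\delta\in(0,1]$ will be decreased finitely many times, which preserves earlier estimates.

On the first factor, let $\phi$, $c$, $E$ stand for $f$, $c_M/2\lambda$, $C_M^2/2\lambda$. On the second, let them stand for $g$, $c_N/2\mu$, $C_N^2/2\mu$. By (2.2),

$$
\phi(w)\ge-K|w|^2,\tag{4.1}
$$

so $0\in\hat\partial H(0)$. If $z$ and $H(z)$ are small, then $f(x)$ and $g(y)$ are small by lower semicontinuity. Thus $J(H)$ is defined as in Section 3.2.

List the moves in order by setting $w_{2k}=x_k$ and $w_{2k+1}=y_k$. Put

$$
Z_j=w_{j-1}+w_j,\qquad e_j=w_j-w_{j-2},\qquad D_j=|e_j|+|e_{j-1}|,
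$$

$$
h_j=H(Z_j),\qquad L_j=h_j+E(w_{j-2},w_j).
$$

Then $z_k=Z_{2k+1}$, and (1.1) says that

$$
L_{j+1}\le H(w+w_j)+E(w_{j-1},w)\quad\text{for all }w\text{ near }0\text{ in the factor of }w_{j-1}.\tag{4.2}
$$

In particular,

$$
0\le h_{j+1}\le L_{j+1}\le h_j,\qquad D_j^2\lesssim h_{j-2}-h_j.\tag{4.3}
$$

Let $\nabla_j\Psi$ be the partial gradient in the factor of $w_j$, and let $\nabla E$ be the gradient of $E$ in its second argument. Optimality gives

$$
p_j:=-\nabla_j\Psi(Z_j)-\nabla E(w_{j-2},w_j)\in\hat\partial\phi(w_j),\qquad
\xi_j:=p_j+p_{j-1}+\nabla\Psi(Z_j)\in\hat\partial H(Z_j).
$$

By (3.1) and the Lipschitz continuity of $\nabla\Psi$, we have $|\xi_j|\lesssim D_j$.

**Proposition 4.1.** *The sequence $(z_k)$ has finite length and converges to $z^*$. For some $\theta\in[1/2,1)$ and all large $j$, we have $|Z_j|\lesssim h_{j-2}^{1-\theta}$.*

*Proof.* If some $h_j$ vanishes, the sequence is eventually constant. Otherwise Lemma 3.2(i) gives a ball about $0$ such that $h_j^\theta\lesssim D_j$ when $j$ is large and $Z_j$ lies in the ball. By (4.3) and concavity, $D_{j+2}^2\lesssim D_j(h_j^{1-\theta}-h_{j+2}^{1-\theta})$. Hence

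$$
2D_{j+2}\le D_j+K(h_j^{1-\theta}-h_{j+2}^{1-\theta}).
$$

As long as the iterates stay in the ball, summation gives $D_{j+2}+D_{j+4}+\dots\le D_j+Kh_j^{1-\theta}$. Choose an odd $j$ for which $|Z_j|$ and this bound are both small enough. Then the iterates never leave the ball, so they have finite length and converge to $0$. For all large $j$ we then get $|Z_j|\le D_j+Kh_j^{1-\theta}\lesssim h_{j-2}^{1-\theta}$. ∎

### 4.2 Comparison with a move towards the equilibrium.

Assume from now on that the sequence is not eventually constant, so that $h_j>0$ and $Z_j\ne0$. All indices are taken large. Define

$$
r_j=\max\{|w_{j-1}|,|w_{j-2}|,|w_{j-3}|\},\qquad\gamma_j=c(-w_j),\qquad P_j=-\langle Sw_{j-1}+\nabla c(e_j),w_j\rangle,
$$

$$
A_j=\tfrac12\langle\xi_j,Z_j\rangle+c(e_j),\qquad B_j=\tfrac12P_{j-1}+\gamma_{j-1}+\gamma_{j-2}.
$$

The number $B_j$ will serve as the squared radius. It is not yet known to be positive.

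**Proposition 4.2.** *With $r=r_j$, the following estimates hold:*

$$
L_j+|B_j|+r_{j+1}^2+D_j^2\lesssim r^2,\tag{4.4}
$$

$$
B_j-L_j\ge\gamma_{j-1}-Kr^{2+\delta},\qquad B_j\ge K^{-1}r_{j+1}^2-Kr^{2+\delta},\tag{4.5}
$$

$$
\langle\xi_j,Z_j\rangle=2h_j+O(r^{2+\delta}),\tag{4.6}
$$

$$
B_j-B_{j+1}=\tfrac12\langle\xi_j,w_{j-1}-w_j\rangle+\gamma_{j-2}-\gamma_j+O(r^{1+\delta}D_j).\tag{4.7}
$$

*In particular $|A_j|+|B_{j+1}-B_j|\lesssim rD_j$.*

*Proof.* By (3.1) and (3.3),

$$
p_{j-1}=-Sw_{j-2}-\nabla c(e_{j-1})+O(r^{1+\delta}),\qquad\phi(w_{j-1})=\tfrac12P_{j-1}+O(r^{2+\delta}).\tag{4.8}
$$

Taking $w=0$ in (4.2), at the preceding index, gives

$$
L_j\le\phi(w_{j-1})+\gamma_{j-2}+Kr^{2+\delta}.
$$

Since $|e_j|^2\lesssim L_j$, this proves (4.4) and the first half of (4.5). The latter gives $|e_j|^2+|w_{j-1}|^2\lesssim B_j+Kr^{2+\delta}$. By (4.1) and (4.8) we also have $\gamma_{j-2}\le B_j+K|w_{j-1}|^2+Kr^{2+\delta}$. These two bounds give the second half of (4.5).

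For (4.6), apply (3.3) to $w_j$ and $w_{j-1}$, and use $\langle\nabla\Psi(z),z\rangle=2\Psi(z)+O(|z|^{2+\delta})$.

Since $Z_j-Z_{j-1}=e_j$, the definition of $\xi_j$ gives

$$
\xi_j=-\nabla c(e_j)+\big(Se_j-\nabla c(e_{j-1})\big)+O(r^\delta D_j).\tag{4.9}
$$

The first term lies in the factor of $w_j$, and the second in that of $w_{j-1}$. By the symmetry of $S$,

$$
P_{j-1}-P_j=\langle Se_j-\nabla c(e_{j-1}),w_{j-1}\rangle+\langle\nabla c(e_j),w_j\rangle .
$$

Comparing this with (4.9) gives (4.7). ∎

**Proposition 4.3.** *There is $\kappa>0$ such that, for all $s\in[0,1]$,*

$$
L_{j+1}+\kappa|w_j-(1-s)w_{j-2}|^2\le L_j+s(B_{j+1}-B_j)+s(sB_j-A_j)+Kr_j^\delta(s^2r_j^2+D_j^2).\tag{4.10}
$$

*Consequently,*

$$
L_{j+1}-sB_{j+1}\le(1-s)(L_j-sB_j)+Kr_j^{2+\delta}.\tag{4.11}
$$

*Proof.* Write $r=r_j$, and let $\mathcal R$ denote any term that is $O(r^\delta(s^2r^2+D_j^2))$. This includes terms that are $O(sr^{1+\delta}D_j)$.

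Apply Proposition 3.1 at $(w_{j-1},p_{j-1})$ to obtain $u=-sw_{j-1}+O(sr^{1+\delta})$. Since $u$ lies in one factor, $\langle Su,u\rangle=0$. Hence

$$
\Psi(Z_j+u)=\Psi(Z_j)+\langle\nabla\Psi(Z_j),u\rangle+\mathcal R,\qquad E(w_{j-1},w_{j-1}+u)=s^2\gamma_{j-1}+\mathcal R .
$$

Take $w=w_{j-1}+u$ in (4.2). Using (3.4), (4.8) and $h_j=L_j-c(e_j)+\mathcal R$, we get

$$
L_{j+1}\le L_j-c(e_j)-s\langle\xi_j,w_{j-1}\rangle+s^2(B_j-\gamma_{j-2})+\mathcal R .
$$

By (4.7),

$$
\langle\xi_j,w_{j-1}\rangle=A_j-c(e_j)+B_j-B_{j+1}-\gamma_{j-2}+\gamma_j+O(r^{1+\delta}D_j).
$$

Substitution yields

$$
L_{j+1}\le L_j+s(B_{j+1}-B_j)+s(sB_j-A_j)-\big[(1-s)c(e_j)+s\gamma_j-s(1-s)\gamma_{j-2}\big]+\mathcal R .
$$

Lemma 3.1 bounds the bracket from below and gives (4.10). By (4.6) we have $A_j=L_j+O(r^{2+\delta})$, and (4.11) follows. ∎

### 4.3 Abrupt and gradual convergence.

**Lemma 4.2.** *There is $K$ such that, if $j_0$ is large and $\eta\ge K\sup_{j\ge j_0}r_j^\delta$, then*

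$$
\sum_{j\ge j_0,\ L_j\ge\eta r_j^2}r_j^\delta\le K\eta^{-2}r_{j_0}^\delta .
$$

*Proof.* By (4.6) and (4.4), $h_{j+2}\lesssim r_jD_{j+2}+r_j^{2+\delta}$. By (4.3), both $D_{j+2}^2$ and $L_j-h_{j+2}$ are $O(L_j-L_{j+3})$. Since $L_j\lesssim r_j^2$, it follows that

$$
L_j\lesssim r_j(L_j-L_{j+3})^{1/2}+r_j^{2+\delta}.
$$

For the indices in the sum this gives $L_j-L_{j+3}\gtrsim\eta^2r_j^2$. By concavity, $L_j^{\delta/2}-L_{j+3}^{\delta/2}\gtrsim\eta^2r_j^\delta$. Sum these inequalities. ∎

**Proposition 4.4.** *One of the following holds.*

*(a) (Abrupt convergence.) There is $q>1$ such that $|z_{k+1}|\lesssim|z_k|^q$.*

*(b) (Gradual convergence.) We have $B_j\asymp r_j^2\asymp r_{j+1}^2$ and $\limsup L_j/B_j<1$.*

*Proof.* Put $\varepsilon_j=\sup_{i\ge j}r_i^{\delta/100}$, so that $\varepsilon_j\to0$.

Suppose first that $|w_{j-1}|<\varepsilon_jr_j$ for all large $j$. Then $r_{j+1}=\max\{|w_{j-1}|,|w_{j-2}|\}\le r_j$. Hence $\varepsilon_j=r_j^{\delta/100}$, and

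$$
|w_j|\le\max\{|w_{j-1}|,|w_{j-2}|\}^{1+\delta/100}.
$$

Applying this to $x_{k+1}$ and then to $y_{k+1}$ gives (a).

Otherwise choose $j_0$ such that $|w_{j_0-1}|\ge\varepsilon r_{j_0}$, where $\varepsilon=\varepsilon_{j_0}$ is as small as we wish. Then $r_j^\delta\le\varepsilon^{100}$ for $j\ge j_0$. The constants in the following induction do not depend on $\varepsilon$. We claim that

$$
B_j\ge\varepsilon^7r_j^2,\qquad\tau_j:=L_j/B_j\le1-2\varepsilon^3\qquad(j\ge j_0).\tag{4.12}
$$

At $j_0$, (4.4) and (4.5) give $B_{j_0}-L_{j_0}\gtrsim\varepsilon^2r_{j_0}^2$ and $B_{j_0}\lesssim r_{j_0}^2$. So (4.12) holds there, and even $\tau_{j_0}\le1-3\varepsilon^3$.

Assume (4.12) up to $j$. Inequality (4.11) with $s=1-\varepsilon^3$ gives

$$
B_{j+1}\ge\varepsilon^6B_j-K\varepsilon^{100}r_j^2\ge\tfrac12\varepsilon^6B_j .
$$

By (4.5), $B_j\gtrsim r_{j+1}^2$. Hence $B_{j+1}\ge\varepsilon^7r_{j+1}^2$. Next, (4.11) with $s=\tau_j$ gives

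$$
\tau_{j+1}\le\tau_j+K\varepsilon^{-13}r_j^\delta.\tag{4.13}
$$

Consider the indices $i\in[j_0,j]$. If $\tau_i<1/2$, then $\tau_{i+1}\le3/4$. If $\tau_i\ge1/2$, then $L_i\ge\varepsilon^7r_i^2/2$. By Lemma 4.2, the errors in (4.13) at indices of this second kind add up to at most $K\varepsilon^{73}\le\varepsilon^3$. Therefore

$$
\tau_{j+1}\le\max\{\tau_{j_0},3/4\}+\varepsilon^3\le1-2\varepsilon^3 .
$$

This proves (4.12). With $\varepsilon$ now fixed, (b) follows from (4.12), (4.4) and $B_{j+1}\gtrsim B_j$. ∎

In the rest of this subsection convergence is gradual. We call it *slow* if $L_j=o(r_j^2)$. In that case

$$
D_j=o(r_j),\qquad|Z_j|\asymp r_j,\qquad B_{j+1}/B_j\to1.\tag{4.14}
$$

For a rational $l\ge2$ define

$$
F_j=\frac{L_j}{B_j^{l/2}},\qquad s_j=\frac{lL_j}{2B_j},\qquad a_j=\frac{|w_j-(1-s_j)w_{j-2}|}{r_j}.
$$

The number $a_j$ measures how far move $j$ is from a contraction towards the equilibrium.

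**Lemma 4.3.** *Suppose that $l=2$, or that $l>2$ and convergence is slow. Let $I$ be a set of indices on which $L_j\asymp r_j^l$ and $h_{j-2}\lesssim r_j^l$. For every sufficiently small $\delta>0$ there is $K$ such that, for large $j\in I$,*

$$
F_{j+1}+K^{-1}\Big(\frac{a_j^2}{s_j}+s_jr_j^\delta\Big)\le F_j+K\big(h_{j-2}^{\delta/l}-h_j^{\delta/l}\big).\tag{4.15}
$$

*Proof.* Write $r=r_j$. We have $s_j\asymp r^{l-2}$ and $s_j\in(0,1)$. Moreover,

$$
|\langle\xi_j,Z_j\rangle-lh_j|\lesssim r^\delta(r^l+rD_j).
$$

For $l=2$ this is (4.6). For $l>2$ it follows from (4.14) and Lemma 3.2(ii), applied with a large $\Lambda$ to the isotropic set of triples

$$
\Big(z,\ \frac{\xi-lH(z)z/|z|^2}{|z|^l},\ \frac{H(z)}{|z|^l}\Big),\qquad(z,\xi,H(z))\in J(H),\quad0<H(z)\le\Lambda|z|^l .
$$

If $l>2$, take $\delta\le l/2-1$. Then $D_j\lesssim r^{l/2}\le r^{1+\delta}$, so terms of order $|e_j|^2$ are $O(r^{1+\delta}D_j)$. In both cases we obtain

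$$
|A_j-s_jB_j|=|A_j-\tfrac l2L_j|\lesssim r^\delta(r^l+rD_j).
$$

Since $|A_j|\lesssim rD_j$ and $L_j\asymp r^l$, this implies $r^l\lesssim rD_j$, that is, $s_jr\lesssim D_j$.

Now (4.10) with $s=s_j$, followed by Bernoulli's inequality, gives

$$
L_{j+1}+\kappa r^2a_j^2\le L_j\Big[1+\frac l2\Big(\frac{B_{j+1}}{B_j}-1\Big)\Big]+Kr^\delta D_j^2\le L_j\Big(\frac{B_{j+1}}{B_j}\Big)^{l/2}+Kr^\delta D_j^2 .
$$

Divide by $B_{j+1}^{l/2}\asymp r^l$. The result follows because

$$
s_jr^\delta\lesssim r^{\delta-l}D_j^2\lesssim h_{j-2}^{\delta/l-1}(h_{j-2}-h_j)\lesssim h_{j-2}^{\delta/l}-h_j^{\delta/l}.\qquad∎
$$

**Proposition 4.5.** *If convergence is gradual, there is a rational $l\ge2$ such that $F_j\to F_*\in(0,\infty)$. If $l>2$, convergence is slow.*

*Proof.* We use an elementary criterion. Let $(X_j)$ be positive, with $X_{j+1}\le(1+o(1))X_j+o(1)$. Suppose that, for all $0<a<b$, the positive increments $(X_{j+1}-X_j)_+$ are summable over the indices with $X_{j-2}\le b$ and $a\le X_j\le b$. Then $(X_j)$ converges in $[0,\infty]$. Indeed, each sufficiently late passage from below $a$ to above $b$ contributes at least $(b-a)/2$ to that sum.

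By (4.13) and Lemma 4.2, the criterion applies to $\tau_j=L_j/B_j$. If the limit is positive, take $l=2$. Otherwise convergence is slow, which we now assume.

We claim that $D_j|Z_j|/h_j$ is bounded along a subsequence. If not, then (4.3) and (4.14) give, for every integer $n\ge1$ and all large $j$,

$$
\frac{h_{j-2}}{h_j}\ge1+2n\frac{D_j}{|Z_j|}\ge\Big(1+\frac{D_j}{|Z_j|}\Big)^n\ge\Big(\frac{|Z_{j-2}|}{|Z_j|}\Big)^n .
$$

Thus $h_j=O(|Z_j|^n)$ for every $n$. This contradicts Proposition 4.1, by which $|Z_j|\asymp|Z_{j+2}|\lesssim h_j^{1-\theta}$.

Apply Lemma 3.3 to $J(H)$. It gives a rational $l$ and a subsequence on which $h_j\asymp r_j^l$ and $D_j\lesssim r_j^{l-1}$. Since $h_j=o(r_j^2)$, we have $l>2$. Hence $L_j=h_j+O(D_j^2)\asymp r_j^l$ on the subsequence, and $(F_j)$ has a cluster point in $(0,\infty)$.

Finally, $F_{j+1}\le(1+o(1))F_j$ by (4.3) and (4.14), and Lemma 4.3 gives the summability required by the criterion. So $(F_j)$ converges to that cluster point. ∎

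### 4.4 Length, direction and rate of convergence.

We can now prove the main result.

**Theorem 4.1.** *Assume $(\mathcal A)$, and let $(z_k)$ be a bounded sequence generated by (1.1). Then $(z_k)$ converges to an inertial Nash equilibrium $z^*$, which is a critical point of $H$.*

*Suppose that the sequence is not eventually constant, and put $\zeta_k=\exp_{z^*}^{-1}z_k\neq0$ for large $k$. There are $\sigma_k\in[0,1)$ such that*

$$
\sum_k\frac{\|\zeta_{k+1}-\sigma_k\zeta_k\|}{\|\zeta_k\|}<\infty,\tag{4.16}
$$

*and*

$$
\lim_{k\to\infty}\frac{\sum_{i\ge k}d(z_i,z_{i+1})}{d(z_k,z^*)}=1.\tag{4.17}
$$

*Moreover, exactly one of the following holds:*

*(i) $d(z_{k+1},z^*)=O(d(z_k,z^*)^q)$ for some $q>1$;*

*(ii) $d(z_{k+1},z^*)/d(z_k,z^*)$ converges to a number in $(0,1)$;*

*(iii) $k^{1/(l-2)}\zeta_k$ converges to a nonzero vector, for some rational $l>2$.*

*In cases (ii) and (iii) the secants have finite length, and hence converge:*

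$$
\sum_k\Big\|\frac{\zeta_{k+1}}{\|\zeta_{k+1}\|}-\frac{\zeta_k}{\|\zeta_k\|}\Big\|<\infty.\tag{4.18}
$$

*Case (i) does not occur if $f$ and $g$ have Lipschitz gradients near $x^*$ and $y^*$.*

*Proof.* The first assertion was proved in Section 4.1. We show first that, in our chart,

$$
z_{k+1}=\sigma_kz_k+\epsilon_k,\qquad\sum_k|\epsilon_k|/|z_k|<\infty.\tag{4.19}
$$

If convergence is abrupt, then (i) holds, and (4.19) holds with $\sigma_k=0$. In Steps 1 to 4 convergence is gradual, and $l,F_*$ are given by Proposition 4.5. Lemma 4.3 then applies to all large $j$. Also $s_j\asymp r_j^{l-2}$ and $\limsup s_j<1$.

*Step 1: a control function.* Let $u=(w,w',w'')$, with $w$ in one factor and $w',w''$ in the other. Put

$$
\mathcal L(u)=H(w+w')+c(w'-w''),\qquad\mathcal B(u)=\phi(w)+c(-w)+c(-w'').
$$

Define $\nabla\mathcal L$ and $\nabla\mathcal B$ by using subgradients of $\phi$ at $w$ and $w'$, taken from $J(\phi)$, in place of gradients. Consider the triples

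$$
(u,v,t)=\Big(u,\ \mathcal B^{-l/2}\Big(\nabla\mathcal L-\frac{l\mathcal L}{2\mathcal B}\nabla\mathcal B\Big),\ \frac{\mathcal L}{\mathcal B^{l/2}}\Big)\tag{4.20}
$$

with $u$ small, $\mathcal B>0$ and $|t-F_*|\le1$. They form two isotropic sets, one for each order of the factors. Decrease $\delta$ so that both Lemma 4.3 and Lemma 3.2(iii) hold, the latter for both sets, with $t_*=F_*$ and some $\theta\in[1/2,1)$.

With the constant $K$ of (4.15), put

$$
V_j=F_j-F_*+K\big(h_{j-2}^{\delta/l}+h_{j-1}^{\delta/l}\big),\qquad m_j=\big(s_j(V_j-V_{j+1})\big)^{1/2}.
$$

By (4.15), $V_j$ decreases strictly to $0$. Also $V_j=F_j-F_*+O(r_j^\delta)$. We claim that

$$
a_j+s_jr_j^{\delta/2}+|s_{j+1}-s_j|\lesssim m_j.\tag{4.21}
$$

The first two terms are bounded by (4.15). For the third, use $s_j=\frac l2F_jB_j^{l/2-1}$, and recall that $D_j\lesssim r_j^{1+\delta}$ when $l>2$. This gives

$$
|s_{j+1}-s_j|\lesssim s_j\big(|F_{j+1}-F_j|+(l-2)D_j/r_j\big)\lesssim s_j(V_j-V_{j+1}+r_j^\delta)\lesssim m_j .
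$$

*Step 2: a gradient bound.* Evaluate (4.20) at $u=(w_{j-1},w_j,w_{j-2})$, with the subgradients $p_{j-1}$ and $p_j$. Write $r=r_j$, $s=s_j$ and $\sigma=1-s$. By (3.2) and (4.8),

$$
\mathcal L=L_j(1+O(r^\delta)),\qquad\mathcal B=B_j(1+O(r^\delta)),\qquad\nabla\mathcal B=O(r),\qquad|u|\asymp r .
$$

By (4.8) and (4.9), the three components of $\nabla\mathcal L-s\nabla\mathcal B$ are, up to $O(r^\delta(D_j+sr))$,

$$
S(w_j-\sigma w_{j-2})+\nabla c(-sw_{j-1})-\nabla c(\sigma e_{j-1}),\qquad0,\qquad\nabla c(-sw_{j-2})-\nabla c(e_j).
$$

Here we used the positive homogeneity of $\nabla c$. Now

$$
e_j+sw_{j-2}=w_j-\sigma w_{j-2},\qquad\sigma e_{j-1}+sw_{j-1}=w_{j-1}-\sigma w_{j-3}.
$$

By (4.21) these two vectors are $O(rm_j)$ and $O(rm_{j-1})$. Also $D_j\lesssim r(s+a_j+a_{j-1})$, so the error terms are $O(r(m_j+m_{j-1}))$. So is the error made in replacing $l\mathcal L/2\mathcal B$ by $s$. Since $\nabla c$ is Lipschitz, we conclude that

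$$
|u||v|\lesssim r^{2-l}(m_j+m_{j-1})\lesssim(m_j+m_{j-1})/s_j .
$$

We have $V_j=t-F_*+O(r^\delta)$ and $\theta\ge1/2$. Lemma 3.2(iii) and (4.21) therefore give

$$
s_jV_j^\theta\lesssim m_j+m_{j-1}.\tag{4.22}
$$

*Step 3: summability.* By concavity and (4.22),

$$
m_j^2\lesssim s_jV_j^\theta\big(V_j^{1-\theta}-V_{j+1}^{1-\theta}\big)\lesssim(m_j+m_{j-1})\big(V_j^{1-\theta}-V_{j+1}^{1-\theta}\big).
$$

Hence $m_j\le\frac14(m_j+m_{j-1})+K(V_j^{1-\theta}-V_{j+1}^{1-\theta})$, and so $\sum m_j<\infty$.

Put $\sigma_k=1-s_{2k+2}$. By (4.21),

$$
|z_{k+1}-\sigma_kz_k|\lesssim r_{2k+2}(m_{2k+2}+m_{2k+3}).
$$

Moreover $(1-s_{2k+1})|w_{2k-1}|\le|w_{2k+1}|+a_{2k+1}r_{2k+1}$, and $a_j\to0$. Hence $r_{2k+2}\lesssim|z_k|$. This proves (4.19), with $\liminf\sigma_k>0$.

*Step 4: rates.* Let $\pi_k=\prod_{k_0\le i<k}\sigma_i$, for a large $k_0$. By (4.19), $z_k/\pi_k$ converges to a nonzero vector. If $l=2$, then $\sigma_k\to1-F_*\in(0,1)$.

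If $l>2$, then (4.14) gives

$$
B_{2k+2}=-\tfrac12\langle Sx_k,y_k\rangle+c(-x_k)+c(-y_k)+o(|z_k|^2).
$$

So $B_{2k+2}/\pi_k^2$ converges, and its limit is positive because $B_j\asymp r_j^2$. Thus $1-\sigma_k\sim b\,\pi_k^{l-2}$ for some $b>0$, and

$$
\pi_{k+1}^{2-l}-\pi_k^{2-l}=\pi_k^{2-l}(\sigma_k^{2-l}-1)\to(l-2)b .
$$

It follows that $k^{1/(l-2)}z_k$ converges to a nonzero vector.

*Step 5: normal coordinates.* We have $\zeta_k=\Phi(z_k)$, where $\Phi$ is a smooth local diffeomorphism fixing $0$. For $\sigma\in[0,1]$,

$$
\Phi(\sigma z)-\sigma\Phi(z)=O((1-\sigma)|z|^2).
$$

Also $\sum(1-\sigma_k)|z_k|\le\sum(|z_{k+1}-z_k|+|\epsilon_k|)<\infty$. Hence (4.19) implies (4.16).

In the gradual case, the $k$-th term of (4.18) is at most $2/\sigma_k$ times the $k$-th term of (4.16). This proves (4.18). Step 4 then gives (ii) if $l=2$ and (iii) if $l>2$. The three cases clearly exclude each other.

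*Step 6: length.* Let $G\ge0$ be Lipschitz and positively homogeneous. By (4.19),

$$
G(z_{i+1}-z_i)=(1-\sigma_i)G(-z_i)+O(|\epsilon_i|)=G(-z_i)-G(-z_{i+1})+O(|\epsilon_i|).
$$

Relation (4.19) also gives $|z_i|\lesssim|z_k|$ for $i\ge k$, so $\sum_{i\ge k}|\epsilon_i|=o(|z_k|)$. Therefore

$$
\sum_{i\ge k}G(z_{i+1}-z_i)=G(-z_k)+o(|z_k|).\tag{4.23}
$$

Take for $G$ the Riemannian norm at $z^*$. Then $d(z,z')=(1+o(1))G(z'-z)$ as $z,z'\to0$, and (4.17) follows.

Finally, suppose that $f$ and $g$ have Lipschitz gradients near the limit. Then $p_j=\nabla\phi(w_j)=O(|w_j|)$. The definition of $p_j$, (3.1) and $|\nabla c(e)|\gtrsim|e|$ give $|e_j|\lesssim|Z_j|$. Thus $|Z_{j-1}|\lesssim|Z_j|$, which excludes (i). ∎

**Remark 4.1.** Relations (4.16) and (4.17) hold in all three cases. In case (i) we make no claim about the convergence of the secants.

## 5 Application: the cost and the time of learning.

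By the triangle inequality, a player who goes from $x_k$ to $x^*$ pays at least $C_M(x_k,x^*)$ in costs to change. This is what a player who knew the equilibrium would pay by moving there at once. The myopic players of (1.1) pay the same, to first order.

**Corollary 5.1.** *Assume $(\mathcal A)$, and let $(z_k)$ be bounded and not eventually constant. Then*

$$
\sum_{i\ge k}C_M(x_i,x_{i+1})=C_M(x_k,x^*)+o(d(z_k,z^*)),
$$

$$
\sum_{i\ge k}C_N(y_i,y_{i+1})=C_N(y_k,y^*)+o(d(z_k,z^*)).
$$

*The same relations hold with $d_M,d_N$ in place of $C_M,C_N$.*

*Proof.* Apply (4.23) to $G(x,y)=\sqrt{c_M(x)}$ and use (3.2). The other three relations are proved in the same way. ∎

In [10, Section 5] the players move at a constant speed $\omega$, and the time $T(z_k)$ still needed to converge is bounded from above. Under $(\mathcal A)$, Corollary 5.1 determines it to first order:

$$
T(z_k)=\frac1\omega\sum_{i\ge k}\big[d_M(x_i,x_{i+1})+d_N(y_i,y_{i+1})\big]\sim\frac{d_M(x_k,x^*)+d_N(y_k,y^*)}{\omega}.
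$$

## 6 When the path makes detours.

In the following examples the spaces are Euclidean. Unless stated otherwise, the costs are Euclidean distances and $\lambda=\mu=1$.

In each example $z_k\to0$ and $|z_{k+1}|\gtrsim|z_k|$, but the angle between $z_k$ and $z_{k+1}$ stays away from $0$. So the secants do not converge. Also $|z_k-z_{k+1}|+|z_{k+1}|\ge(1+\eta)|z_k|$ for some $\eta>0$, so (4.17) fails.

**Three players.** On $\mathbb R^3$ let $H=\frac92\sum_ix_i^2+2\sum_{i<j}x_ix_j$, which is strongly convex. Three players update one coordinate each, cyclically, with parameter $1/3$. Their successive moves satisfy

$$
12w_j+2w_{j-1}+2w_{j-2}-3w_{j-3}=0 .
$$

The characteristic polynomial is $(2t-1)(6t^2+4t+3)$. Its nonreal roots $t,\bar t$ satisfy $|t|^2=1/2$ and $t^3=1/3-t/18\notin\mathbb R$. One round is therefore a linear map with eigenvalues $1/8$, $t^3$ and $\bar t^3$, and the last two dominate. For every starting point off one line, the secants approach an invariant plane that contains no real eigenvector.

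**Variable parameters.** Let $H=(x^2+y^2)/2$ on $\mathbb R^2$ and $z_0=(1,1)$. Let $\lambda_k$ alternate between $1/3$ and $2$. Then $y_k=2^{-k}$, and $x_k/y_k$ alternates between $1$ and $3/2$.

**A KL function that is not subanalytic.** Extend the preceding sequence $(x_k)$ to $k\in\mathbb Z$ by $x_{k+2}=x_k/4$. Let $f$ be the even function with $f(0)=0$ for which $x+f'(x)$ is affine on each $[x_{k+1},x_k]$ and sends $x_{k+1}$ to $x_k$. Then $f'$ is Lipschitz and $x^2/3\le xf'(x)\le2x^2$. Hence $H=f(x)+y^2/2$ is a KL function with exponent $1/2$. The subproblems are strictly convex, and (1.1) produces the same path as before with constant parameters.

**A coupling that only has a Lipschitz gradient.** Let $M=N=\mathbb C$, $f=|x|^2/2$, $g=|y|^2/2$ and $\nu=2+i\varepsilon$. Choose a semialgebraic $C^2$ function $\psi:\mathbb C\to\mathbb R$, with support and $C^2$ norm bounded independently of $\varepsilon\in(0,1)$, such that

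$$
\nabla\psi(1)=i,\qquad\psi(\nu)=0,\qquad\nabla\psi(\nu)=-i/\bar\nu .
$$

Put $\Psi=\varepsilon|x|^2\psi(y/x)$, extended by $0$ where $x=0$. This function is semialgebraic, 2-homogeneous and $C^2$ away from the origin. Its gradient has Lipschitz constant $O(\varepsilon)$, so $H$ is strongly convex for small $\varepsilon$. With $u=y/x$,

$$
\nabla_x\Psi=\varepsilon x\big(2\psi(u)-\bar u\nabla\psi(u)\big),\qquad\nabla_y\Psi=\varepsilon x\nabla\psi(u).
$$

Substitution shows that $x_k=y_k=\nu^{-k}$ satisfies the optimality conditions of (1.1). This path is a spiral.

**A cost that is not of Finsler type.** On $M=\mathbb C$ let $C_M(x,p)=|\Theta(p)-\Theta(x)|$, where $\Theta(x)=xe^{i\log|x|}$ and $\Theta(0)=0$. The map $\Theta$ is bi-Lipschitz and preserves the modulus, so (2.1) holds. Take $H=(|x|^2+y^2)/2$ and $z_0=(1,0)$. Then $\Theta(x_{k+1})=\Theta(x_k)/2$, so $z_k=(2^{-k}e^{ik\log2},0)$.

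## 7 Conclusion.

We have studied bounded paths of the two-player alternating proximal algorithm with subanalytic data, a $C^2$ coupling, constant parameters and costs of Finsler type. In this setting the length bound of [10] becomes the asymptotic equality (4.17), on manifolds of any curvature. A path that neither stops nor converges superlinearly has a limiting direction and a geometric or exact power rate. With a third player, the equality and the limiting direction can both be lost, even for a strongly convex quadratic potential. We leave open whether the secants of two players also converge in the superlinear case.
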